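# A Short Proof of the Performance Guarantees for POMDP Planning with an Alternative Observation Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning in a partially observable Markov decision process (POMDP) can be made cheaper by revealing the state at selected nodes of the belief tree. The main theorem of Kong and Indelman (2024) places the Q function of every policy in the original tree, or in a less simplified tree, between the worst and best Q functions of the simplified tree. We prove this theorem through one identity: the first Q function is an average of Q functions of explicit deterministic policies in the simplified tree. The proof gives both bounds at once and covers continuous spaces and history-dependent simplification. It uses no belief update, Bellman recursion or convexity. We also determine what "less simplified" must mean for the theorem to hold in every model. Finally, we show that a separate, recursive lower bound from the same paper fails in general, and we repair it.

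## 1 Introduction

An agent that cannot observe its state must plan over all the observations it may receive. This makes exact POMDP planning expensive, and planners often rely on bounds computed from an easier problem. A classical example is the QMDP approximation, which assumes that the state becomes visible after the first action [3, 4].

Kong and Indelman [1] made this simplification selective. A *topology* specifies the nodes of the belief tree at which the state replaces the measurement. Their Theorem 1 bounds the Q function of any policy in a less simplified topology by the extreme Q functions of a more simplified one. Their proof begins with a one-step estimate and a four-case analysis of two consecutive steps. It then works backwards through the sum of rewards to bound a difference of Q functions, and finally optimizes that bound over a reference policy.

The upper bound for the original POMDP reappears in their later work [2, Theorem 1], together with an open-loop lower bound. That statement contains neither the lower inequality of [1] nor the comparison of a general pair of topologies. We compare our proof with the one in [1]; we have not consulted the appendices of [2].

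The principle that information cannot hurt a decision maker is much older. Blackwell [5] showed that a better-informed agent can imitate a worse-informed one by adding noise to its own observations, and sequential versions appear in [6, 7]. For POMDPs, the usual comparison of two observation models uses convexity of the value function and Jensen's inequality [8]. Fixing random numbers in advance is also a known device. Chatterjee et al. [9] use it to derandomize POMDP strategies, and Ng and Jordan [10] use it for policy search.

In this paper we combine Blackwell's imitation with the fixing of random numbers. Neither idea is ours, and no theorem from these works is invoked. What we supply is a translation between the histories of two topologies, which reduces the theorem to a table with three rows.

The contributions are as follows. (a) We give a short, self-contained proof of Theorem 1 of [1], which also yields its two preparatory lemmas. (b) We make the theorem's informal hypothesis precise and show that no weaker condition on the topologies suffices for all models. (c) We give a two-state counterexample to the recursive lower bound in Theorem 2 of [1], and a corrected bound. The main proof consists of construction (5) and Appendices A and B.

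## 2 Preliminaries and Notations

A POMDP is a tuple $\langle\mathcal X,\mathcal A,\mathcal Z,\mathbb P_T,\mathbb P_Z,b_0,r\rangle$. The spaces of states $\mathcal X$, actions $\mathcal A$ and measurements $\mathcal Z$ are nonempty standard Borel spaces, such as finite sets or Borel subsets of $\mathbb R^n$. The transition model is $\mathbb P_T(\cdot\mid x,a)$, the observation model is $\mathbb P_Z(\cdot\mid x)$, and the reward $r(x,a)$ is bounded. All maps and kernels are Borel. The models and the reward may depend on time, which we omit from the notation. Planning starts at time $0$ from an arbitrary belief $b_0$ and ends at time $L$.

We fix a *sampler* for the observation model. This is a map $g:\mathcal X\times[0,1]\to\mathcal Z$ such that, for every $x$,

$$
g(x,U)\sim\mathbb P_Z(\cdot\mid x)\qquad\text{when $U$ is uniform on }[0,1]. \tag{1}
$$

Inverse transform sampling provides one (see also [11, Lemma 3.22]). Identify $\mathcal Z$ with a Borel subset of $[0,1]$, and let $g(x,u)$ be the least $z\in[0,1]$ with $\mathbb P_Z([0,z]\mid x)\ge u$. Then $g(x,u)\le z$ exactly when $u\le\mathbb P_Z([0,z]\mid x)$, which gives measurability and (1). Values outside $\mathcal Z$ have probability zero, and we replace them by a fixed point of $\mathcal Z$.

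## 3 Adaptive Observation Belief Trees

### 3.1 Definition of Topologies and Their Policies

We recall the fully observable setting of [1, Section 4]. An observation $\bar z_t$ is of one of two *kinds*: a measurement in $\mathcal Z$ or a state in $\mathcal X$. Starting from the empty history $h_0$, write $h_t^-=(h_{t-1},a_{t-1})$ for a propagated history and $h_t=(h_t^-,\bar z_t)$ for a posterior history.

A topology $\tau$ gives each of its propagated histories a label $\beta^\tau(h_t^-)\in\{0,1\}$. Label $1$ means that the next observation is a measurement. Label $0$ means that it is the state, and we call such a node *revealing*. The original POMDP is the topology $\tau_Z$ whose labels are all $1$. The policy space $\Pi^\tau$ consists of the deterministic maps from posterior histories of $\tau$ to actions.

Fix a first action $a_0$. A *run* of $(\tau,\pi)$ starts with $x_0\sim b_0$ and continues, for $t=1,\dots,L$, by

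$$
x_t\sim\mathbb P_T(\cdot\mid x_{t-1},a_{t-1}),\qquad
\bar z_t\sim\begin{cases}\mathbb P_Z(\cdot\mid x_t),&\beta^\tau(h_t^-)=1,\\ \delta_{x_t},&\beta^\tau(h_t^-)=0,\end{cases}
\qquad a_t=\pi(h_t). \tag{2}
$$

Each law is conditional on all earlier variables, so (2) determines the law of the run. The Q function is

$$
Q_\tau^\pi(b_0,a_0)\triangleq\mathbb E\sum_{t=0}^L r(x_t,a_t). \tag{3}
$$

In [1] the summands are written as $r(b_t,a_t)=\mathbb E[r(x_t,a_t)\mid h_t]$, where $b_t$ is the belief at $h_t$. By the tower property, this gives the same Q function.

### 3.2 Definition of Refinement

In [1], a topology $\tau'$ is compared with $\tau$ when it has "fewer" revealing nodes, and it is obtained by switching nodes of $\tau$ back to measurements. The two trees have different histories, so we must say which nodes correspond.

A history of $\tau$ and a history of $\tau'$ of the same length *match* if they have the same actions, and the same observation at every time when their observations are of the same kind. Thus both could be records of a single trajectory. We say that $\tau'$ *refines* $\tau$ if

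$$
\beta^\tau(h_t^-)\le\beta^{\tau'}(h_t'^-)\qquad\text{whenever $h_t^-$ and $h_t'^-$ match.} \tag{4}
$$

In words, $\tau'$ reveals the state only where $\tau$ does. In particular, $\tau_Z$ refines every topology. Section 4.2 shows that (4) cannot be weakened.

## 4 Full Observability by Simulation

Let $\tau'$ refine $\tau$, and let $\pi'\in\Pi^{\tau'}$. An agent in $\tau$ can follow $\pi'$: whenever it is shown a state and $\pi'$ expects a measurement, it produces that measurement with the sampler.

Formally, fix a *seed* $u=(u_1,\dots,u_L)\in[0,1]^L$. Translate each history $h$ of $\tau$ into a history $h'$ of $\tau'$ by keeping the actions and rewriting the observations from left to right. Then apply $\pi'$ to the result:

$$
\bar z'_t\triangleq\begin{cases}\bar z_t,&\text{if }\beta^\tau(h_t^-)=\beta^{\tau'}(h_t'^-),\\ g(\bar z_t,u_t),&\text{otherwise,}\end{cases}
\qquad\qquad \pi_u(h_t)\triangleq\pi'(h'_t). \tag{5}
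$$

Each step either copies an observation or changes its kind, so the two histories always match. By (4), the second case therefore has labels $(0,1)$. In that case $\bar z_t$ is a state and $\tau'$ expects a measurement, so (5) is well defined. The map $(u,h_t)\mapsto\pi_u(h_t)$ is Borel, since it is built from finitely many Borel maps and case distinctions. Hence each $\pi_u$ is a deterministic policy in $\Pi^\tau$.

### 4.1 Performance Guarantees

On average over the seed, the imitation is exact. The proofs for this section are in the appendices.

**Lemma 1.** *If $\tau'$ refines $\tau$ and $\pi'\in\Pi^{\tau'}$, then*

$$
Q_{\tau'}^{\pi'}(b_0,a_0)=\int_{[0,1]^L}Q_\tau^{\pi_u}(b_0,a_0)\,du. \tag{6}
$$

The main theorem follows because an average lies between the values being averaged.

**Theorem 1** (Kong and Indelman [1, Theorem 1]). *If $\tau'$ refines $\tau$, then for every $\pi'\in\Pi^{\tau'}$, $b_0$ and $a_0$,*

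$$
\inf_{\pi\in\Pi^\tau}Q_\tau^\pi(b_0,a_0)\;\le\;Q_{\tau'}^{\pi'}(b_0,a_0)\;\le\;\sup_{\pi\in\Pi^\tau}Q_\tau^\pi(b_0,a_0). \tag{7}
$$

*Each inequality is witnessed by a single policy in $\Pi^\tau$. In particular, (7) holds for $\tau'=\tau_Z$ and every topology $\tau$.*

The extrema are written as a minimum and a maximum in [1]. The two statements agree whenever these are attained, as they are for finite spaces.

*Remark 1 (Connections with the lemmas of [1]).* Omit the arguments $(b_0,a_0)$. For any $\pi\in\Pi^\tau$, subtracting $Q_\tau^\pi$ from (6) gives

$$
|Q_{\tau'}^{\pi'}-Q_\tau^\pi|\le\sup_{\bar\pi\in\Pi^\tau}|Q_\tau^{\bar\pi}-Q_\tau^\pi|.
$$

This is Lemma 2 of [1]. Its Lemma 1 is the case in which the reward vanishes at all times but one.

### 4.2 Bounds Analysis

Nothing in this subsection is needed for the proof of Theorem 1.

**Monotonicity and convergence.** Since (7) holds for every $\pi'$, the interval between the extreme Q values can only shrink under refinement. At $\tau_Z$, its upper end is the optimal Q function $Q^*(b_0,a_0)$ of the original POMDP.

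**Necessity of refinement.** The word "fewer" cannot be read as a comparison of node counts.

*Example 1.* Let $\mathcal X=\mathcal A=\{0,1\}$, let $\mathcal Z$ be a single point, and let $L=3$. The state is initially uniform and never changes. The reward is $1$ if $a=x$ and $0$ otherwise. Let $\tau_j$ reveal the state at all nodes $h_j^-$ and nowhere else.

The best expected reward per step is $1/2$ before the state is revealed and $1$ from then on. So $\tau_1$ has two revealing nodes and optimal value $7/2$, while $\tau_3$ has eight revealing nodes and optimal value $5/2$. Thus (7) fails for $\tau'=\tau_1$ and $\tau=\tau_3$.

In fact, (4) is exactly the condition under which the theorem holds in every model.

**Proposition 1.** *Suppose that $\mathcal X$ and $\mathcal A$ each have at least two elements and that $\tau'$ does not refine $\tau$. Then (7) fails for some time-dependent model on these spaces, some $a_0$ and some $\pi'\in\Pi^{\tau'}$.*

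**The recursive lower bound.** Let $\mathcal A$ be finite, and consider the following recursion on the histories of $\tau$:

$$
\ell(h_L,a)=r(b_L,a),\qquad
\ell(h_t,a)=r(b_t,a)+\mathbb E\Big[\operatorname*{opt}_{a'\in\mathcal A}\ell(h_{t+1},a')\;\Big|\;h_t,a\Big]. \tag{8}
$$

Theorem 2 of [1] takes $\operatorname{opt}=\min$ when the *last* observation of $h_{t+1}$ is a state, and $\operatorname{opt}=\max$ otherwise. It asserts that $\ell(h_0,a_0)\le Q^*(b_0,a_0)$.

This fails for $\tau_1$ in Example 1. The minimum at time $1$ contributes $0$. The state is still known at times $2$ and $3$, so the maxima there contribute $1$ each. Therefore

$$
\ell(h_0,a_0)=\tfrac12+0+1+1=\tfrac52\;>\;2=Q^*(b_0,a_0).
$$

The bound becomes valid once no maximum is allowed to use a revealed state.

**Proposition 2.** *In (8), take $\operatorname{opt}=\min$ when at least one observation of $h_{t+1}$ is a state, and $\operatorname{opt}=\max$ otherwise. Then $\ell(h_0,a_0)\le Q^*(b_0,a_0)$ for every topology.*

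The two recursions coincide when every propagated descendant of a revealing node is revealing, so Theorem 2 of [1] holds for those topologies. The proof of Proposition 2 uses a policy that stops reading observations, as do the blind-policy bounds in [4] and the open-loop bound in [2].

## 5 Conclusion

An agent that is shown the state can generate the measurement it would otherwise have received. Fixing the seed of this simulation expresses each Q value in a refined topology as an average of Q values of deterministic policies in the simplified one. Both bounds in the main theorem of [1] follow from this identity.

## A Proof of Lemma 1

Draw $U$ uniformly from $[0,1]^L$, and then generate a run of $(\tau,\pi_U)$. Let $h'_t$ be the translation (5) of its history $h_t$. We show that the states, actions and translated observations form a run of $(\tau',\pi')$.

Condition on the past $(U_{1:t-1},x_{0:t-1},h_{t-1})$. This fixes $a_{t-1}$, $h_t^-$ and $h_t'^-$. The next state $x_t$ has law $\mathbb P_T(\cdot\mid x_{t-1},a_{t-1})$. The coordinate $U_t$ has not yet been used, so it is uniform and independent of the past and $x_t$ jointly. Now condition also on $x_t$. By (4), there are three cases:

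| $\beta^\tau(h_t^-)$ | $\beta^{\tau'}(h_t'^-)$ | $\bar z'_t$ | conditional law of $\bar z'_t$ |
|:-:|:-:|:-:|:-:|
| $1$ | $1$ | $\bar z_t$ | $\mathbb P_Z(\cdot\mid x_t)$, by (2) |
| $0$ | $1$ | $g(x_t,U_t)$ | $\mathbb P_Z(\cdot\mid x_t)$, by (1) |
| $0$ | $0$ | $x_t$ | $\delta_{x_t}$ |

Finally, $a_t=\pi'(h'_t)$ by (5). These are the rules (2) for $(\tau',\pi')$. They involve only the states, actions and translated observations, so they remain valid when we condition only on the past of those variables.

The expected total reward is therefore $Q_{\tau'}^{\pi'}(b_0,a_0)$. Given $U=u$, it is $Q_\tau^{\pi_u}(b_0,a_0)$ by construction. Averaging over $u$ gives (6). ∎

## B Proof of Theorem 1

A bounded measurable function on $[0,1]^L$ cannot lie strictly above its mean everywhere, or strictly below it everywhere. By (6), there are therefore seeds $u$ and $v$ with

$$
Q_\tau^{\pi_u}(b_0,a_0)\le Q_{\tau'}^{\pi'}(b_0,a_0)\le Q_\tau^{\pi_v}(b_0,a_0).
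$$

Both $\pi_u$ and $\pi_v$ belong to $\Pi^\tau$. ∎

## C Proof of Proposition 1

Choose matching histories with $\beta^\tau(h_t^-)=1$ and $\beta^{\tau'}(h_t'^-)=0$. Let $\hat a_0,\dots,\hat a_{t-1}$ be their common actions. Because they match, for each $1\le s<t$ there is a pair $(\hat x_s,\hat z_s)$ such that each history records either $\hat x_s$ or $\hat z_s$ at time $s$. Choose distinct states $y_1,y_2$ and distinct actions $c_1,c_2$. Take any $b_0$, set $a_0=\hat a_0$, and define the model as follows.

- At each time $1\le s<t$, the state is $\hat x_s$ and the measurement is $\hat z_s$, with certainty. The reward is $0$ for the action $\hat a_s$ and $-1$ for any other action.
- At time $t$, the state is uniform on $\{y_1,y_2\}$ and the measurement is constant. The reward is $1$ at $(y_1,c_1)$ and $(y_2,c_2)$, and $0$ elsewhere.
- All other rewards are $0$, and the later kernels are arbitrary.

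In $\tau'$, playing the actions $\hat a_s$ leads to $h_t'^-$, where $x_t$ is revealed. Some policy thus has value $1$.

In $\tau$, the actions of a policy before time $t$ are nonrandom. If one of them differs from $\hat a_s$, the value is at most $0$. Otherwise the policy reaches $h_t^-$, learns nothing about $x_t$, and has value at most $1/2$. So the upper bound in (7) fails. ∎

## D Proof of Proposition 2

Order $\mathcal A$ and fix an action $\bar a$. Let $\sigma\in\Pi^\tau$ choose the first maximizer of $\ell(h,\cdot)$ when $h$ contains no state, and $\bar a$ otherwise. In both cases,

$$
\operatorname*{opt}_{a'}\ell(h,a')\le\ell(h,\sigma(h)).
$$

Along a run of $(\tau,\sigma)$, recursion (8) therefore gives, for $t<L$,

$$
\mathbb E\,\ell(h_t,a_t)\le\mathbb E\,r(x_t,a_t)+\mathbb E\,\ell(h_{t+1},a_{t+1}).
$$

Summing over $t$ and using $\mathbb E\,\ell(h_L,a_L)=\mathbb E\,r(x_L,a_L)$ yields $\ell(h_0,a_0)\le Q_\tau^\sigma(b_0,a_0)$.

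An agent in the original POMDP can execute $\sigma$. Up to the first revealing node, its history is a history of $\tau$, so it can follow $\sigma$ and recognize that node. From then on it plays $\bar a$, which requires no observation. Its states and actions have the same law as in a run of $(\tau,\sigma)$. Hence $Q_\tau^\sigma(b_0,a_0)\le Q^*(b_0,a_0)$. ∎
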